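# Why more tests find more: A first-moment proof that the smallest P-values become genuine

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vsevolozhskaya, Kuo, Ruiz, Diatchenko and Zaykin found that the expected proportion of genuine signals (EPGS) among the smallest P-values of a study tends to one as tests are added, unless genuine signals become rare too quickly. Their derivation relies on an approximation to ranking probabilities, L'Hospital's rule and a limit evaluated by computer. We give a complete proof whose core is one line of inequalities and the mean of a uniform order statistic. For the usual test statistics the result is $1-1/\lambda\le \mathrm{EPGS}\le\lambda$, where $\lambda$ is the rate of genuine signals times the ratio of power to size at level $u/k$, and $u$ top hits are kept out of $k$ tests. The limits for constant, logarithmically decreasing and sharply decreasing rates are all read from these bounds. The lower bound also extends to studies with no significant result.

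> **Significance Statement.** Large studies pass a short list of top hits on to replication. We show that a single power calculation bounds, from both sides, the expected share of that list that is real. The bounds hold at every number of tests and give a short explanation of why the list improves as testing expands.

A genome-wide scan examines far more variants than can be followed up, so its value depends on how many of the leading ones are real. Zaykin and Zhivotovsky [1] studied the ranks that true associations attain in such scans, and Kuo and Zaykin [2] developed approximations to the ranking probabilities. Building on these, Vsevolozhskaya et al. [3] reached three conclusions. The chance that the top hit is genuine tends to one if the rate of genuine signals is constant. For normal statistics it still tends to one if the rate falls logarithmically. It tends to zero if the expected number of genuine signals tends to a constant. Their argument replaces the smallest false P-value by a fixed number (Eqs. S7 and S8 of ref. [3]) and does not bound the resulting error.

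We know of no later proof of this theorem, but two standard methods can be adapted to give one. The first fixes a cutoff and shows that false P-values are unlikely to pass it while enough genuine ones do. Donoho and Jin [4] count exceedances in this way, with Chebyshev's inequality, to detect sparse mixtures. The second averages the local false discovery rate [5] over the selected P-values, as in Eq. 1 of ref. [3] and Eq. 10 of Soloff et al. [6]. Both require showing that the top hits fall in a certain range with high probability. Here we show that this step can be omitted.

To see the idea, imagine walking along the P-value axis from zero and stopping at the $u$th genuine P-value out of $m$. Every false top hit lies behind us. On average we have covered a fraction $u/(m+1)$ of the genuine distribution, whatever its shape. If the walk was short, we have covered a much smaller fraction of the false distribution, because near zero it accumulates more slowly. If the walk was long, the damage is limited, because the list has only $u$ places. A single inequality covers both cases, so we never need to know how likely either one is.

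## Results

We consider $k$ independent tests. Test $i$ carries a genuine signal with probability $h_i$, and the rate of genuine signals is $h=h(k)=\sum_i h_i/k>0$. Taking every $h_i$ equal to 0 or 1 gives the model of ref. [3] with a fixed number of genuine signals. Taking $h_i=h=\Pr(H_A)$ gives its Bayesian model.

A false signal has a uniform P-value. A genuine signal has a P-value with a continuous distribution function $F$, where $F(0)=0$. Thus $F(p)$ is the power at level $p$, averaged over effect sizes. The $u$ smallest P-values, $1\le u<k$, are the top hits, and EPGS is the expected proportion of them that are genuine. For $u=1$ this is the probability that the minimum P-value is genuine.

**Theorem.** *Fix $u$ and $F$, and let $k\to\infty$.*

1. *If $F(p)/p\to\infty$ as $p\to0$, and $h(k)$ stays bounded away from zero, then $\mathrm{EPGS}\to1$. The condition on $F$ holds for one-sided and two-sided normal statistics and for chi-squared statistics, with any distribution of positive effect sizes.*
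2. *For these statistics, $\mathrm{EPGS}\to1$ also if $h(k)\ge c/(\ln k)^a$ for some constants $c,a>0$.*
3. *For every $F$, if $k\,h(k)$ stays bounded, then $\mathrm{EPGS}\to0$.*

The limits in ref. [3] are the cases $u=1$, $a=1$ and $kh(k)\to c$. The derivation there takes the density of $F$ to diverge at zero, which implies our condition in part 1. The condition cannot be dropped (Section S2).

The theorem follows from bounds that hold for every $k$. Put

$$\tau=\frac uk,\qquad \rho=\inf_{0<p\le\tau}\frac{F(p)}{p}.$$

Section S1 of *SI Text* shows that

$$1-\mathrm{EPGS}\le\frac1{h\rho}.\tag{1}$$

For the usual statistics $F$ is concave, so that $\rho=F(\tau)/\tau$. In that case there is a matching upper bound:

$$1-\frac1\lambda\;\le\;\mathrm{EPGS}\;\le\;\lambda,\qquad \lambda=h\,\frac{F(\tau)}{\tau}.\tag{2}$$

Up to a factor $1-h$, the number $\lambda$ is the pre-experimental rejection odds of Bayarri et al. [7] at level $u/k$.

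Ref. [3] also reports, from simulations and a further approximation, that enrichment persists when studies with a significant result are discarded. Eq. 1 proves this too. If $F$ has a positive nonincreasing density $f$ and $0<\alpha<1$, then among studies whose P-values all exceed $\alpha/k$,

$$1-\mathrm{EPGS}\le\frac{1}{h\,f\big((u+\alpha)/k\big)}.\tag{3}$$

Section S4 derives Eq. 3. It also treats null hypotheses that allow small nonzero effects, and the monotone growth of EPGS with $k$.

## Discussion

The ingredients of the proof are familiar. Comparing false P-values with a genuine order statistic is the basis of the ranking formulas in refs. [1–3]. Conditioning on all tests but one, which gives our upper bound, is routine in multiple testing (e.g., ref. [6]). The step we have not seen elsewhere is Eq. S1. Once the number of false hits is capped at $u$, its conditional mean is at most a multiple of a uniform order statistic, whose mean is known exactly.

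This step removes the work that the other methods need. The cutoff method requires a tuned threshold, two failure probabilities and a binomial tail estimate. The posterior method is also very short for a constant rate, but it uses a density and random labels. It does not directly cover a fixed number of genuine signals, and for a vanishing rate it needs a separate estimate of the size of the top P-values. Eq. 1 covers all these cases at once, with no tail estimate for a count or an order statistic, and it supplies an explicit error bound.

Neither bound, $1-\mathrm{EPGS}\le1/\lambda$ or $\mathrm{EPGS}\le\lambda$, can be improved by a constant factor. Let $u=1$, let exactly $hk$ signals be genuine, and let each genuine P-value be the minimum of $M$ independent uniforms. By symmetry $\mathrm{EPGS}=hM/(1-h+hM)$, while $\lambda\to hM$ as $k\to\infty$. For small $h$, EPGS is therefore close to $\lambda/(1+\lambda)$, which approaches one bound as $\lambda\to0$ and the other as $\lambda\to\infty$. In this example the approximation of ref. [3] gives about $1-e^{-\lambda}$, so it can greatly understate the chance of a false top hit.

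Finally, the proof of Eq. 1 never uses independence among the false P-values. They may be correlated in any way, provided that, given which signals are genuine, each is uniform and independent of the collection of genuine P-values.

## SI Text

Section S1 proves the two bounds. Sections S2 and S3 deduce the theorem for constant and for decreasing rates. Section S4 gives extensions that the theorem does not depend on.

### S1. Bounds for the expected proportion of genuine signals

**Lower bound.** We may assume $\rho>0$. For every $p\in[0,1]$,

$$\rho\min(\tau,p)\le F(\min(\tau,p))\le F(p).$$

Condition on which signals are genuine, and let $m$ be their number. Let $B$ be the $u$th smallest genuine P-value, with $B=1$ if $m<u$. Let $V$ be the number of false top hits. There are at most $u$ of these, and each has a P-value of at most $B$. Given $B$, each false P-value falls in $[0,B]$ with probability $B$. Hence

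$$E(V\mid B)\;\le\;\min(u,kB)\;=\;k\min(\tau,B)\;\le\;\frac k\rho\,F(B).\tag{S1}$$

If $m\ge u$, then $F(B)$ is the $u$th smallest of $m$ independent uniforms and has mean $u/(m+1)$. If $m<u$, then $F(B)=1\le u/(m+1)$. In both cases

$$\frac{E(V)}u\le\frac{k}{\rho\,(m+1)}.$$

For fixed $m=kh$ this proves Eq. 1. For random $m$ we average the last inequality, using the usual integral for a reciprocal moment [8]:

$$E\frac1{m+1}=\int_0^1E(1-s)^m\,ds=\int_0^1\prod_i(1-h_is)\,ds\le\int_0^\infty e^{-khs}\,ds=\frac1{kh}.\qquad\blacksquare$$

**Upper bound.** Let $F$ be concave. Then $F(p)\ge p$, so every P-value is stochastically no larger than a uniform. Let $T_i$ be the $u$th smallest of the $k-1$ P-values other than the $i$th. It follows that $E(T_i)\le u/k=\tau$. Test $i$ is a top hit exactly when its P-value is below $T_i$, apart from ties, which have probability zero. By independence and Jensen's inequality,

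$$\mathrm{EPGS}=\frac1u\sum_i h_i\,E\,F(T_i)\le\frac{kh}{u}F(\tau)=\lambda.\tag{S2}$$

Together with Eq. 1, this proves Eq. 2. $\blacksquare$

### S2. Limiting behavior under a constant rate of genuine signals

If $F(p)/p\to\infty$, then $\rho\to\infty$ as $\tau=u/k\to0$. Eq. 1 then gives $\mathrm{EPGS}\to1$ whenever $h$ stays bounded away from zero.

It remains to check the condition for the named statistics. A chi-squared test rejects for large $X=\|Z+\theta\|$, where $Z$ is standard normal in $d$ dimensions. The two-sided normal test is the case $d=1$. Put $\mu=\|\theta\|$. Averaging the normal likelihood ratio $e^{\theta\cdot z-\mu^2/2}$ over the sphere $\|z\|=x$ gives the likelihood ratio of $X$:

$$\Lambda_\mu(x)=e^{-\mu^2/2}\,E\,e^{\mu xW},$$

where $W$ is one coordinate of a uniformly random unit vector. Since $W$ is symmetric, the expectation equals $E\cosh(\mu xW)$ and increases with $x\ge0$. The one-sided test, $X=Z+\mu$, has the same formula with $W=1$, which also increases with $x$.

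Let $x_p$ be the critical value at level $p$, and let $\Gamma$ be the distribution of $\mu>0$. The density of $F$ is $f(p)=\int\Lambda_\mu(x_p)\,d\Gamma(\mu)$. It decreases in $p$, so $F$ is concave. Choose $b>0$ with $\Gamma(\mu\ge2b)>0$, and keep only the contribution of $\mu\ge2b$ and $W\ge1/2$. For $x_p\ge0$ this gives

$$\frac{F(p)}p\ge f(p)\ge c_0e^{bx_p},\qquad c_0=\Pr(W\ge\tfrac12)\int_{\mu\ge2b}e^{-\mu^2/2}\,d\Gamma(\mu)>0.\tag{S3}$$

Since $x_p\to\infty$ as $p\to0$, part 1 is proved. $\blacksquare$

*The condition cannot be dropped.* Ref. [3] also lists Student's and variance-ratio statistics among its examples. With fixed degrees of freedom the conclusion can fail for them. A variance-ratio statistic with $(d,\nu)$ degrees of freedom and noncentrality $\gamma$ is an increasing function of a $\mathrm{Beta}(d/2+J,\nu/2)$ variable, where $J$ is Poisson with mean $\gamma/2$. The likelihood ratio of that variable at $y\in(0,1)$ is

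$$E\Big[y^J\prod_{j=0}^{J-1}\frac{d+\nu+2j}{d+2j}\Big]\le E(1+\nu/d)^J=e^{\gamma\nu/(2d)}.$$

The ratio increases in $y$, so $F$ is concave, and Eq. 2 gives $\mathrm{EPGS}\le he^{\gamma\nu/(2d)}$ for all $k$. This is below one when $h$ is small enough. The two-sided Student test is the case $d=1$.

### S3. Limiting behavior under a decreasing rate of genuine signals

**Logarithmic decrease.** Let $\varphi$ be the standard normal density. For normal and chi-squared statistics and $x_p\ge0$,

$$p\ge\Pr(Z_1>x_p)\ge\varphi(x_p+1).$$

Taking logarithms shows that $x_p\ge\sqrt{\ln(1/p)}$ for all small $p$. By Eq. S3, for large $k$,

$$\lambda\ge\frac{c\,c_0}{(\ln k)^a}\,e^{b\sqrt{\ln(k/u)}}\longrightarrow\infty.$$

Eq. 2 now proves part 2. $\blacksquare$

**Bounded expected number of genuine signals.** For concave $F$, Eq. S2 gives $\mathrm{EPGS}\le(kh/u)F(u/k)\to0$.

For general $F$, let $G$ be its least concave majorant on $[0,1]$. For each $\delta\in(0,1)$ we have $p\le G(p)\le\min\{1,F(\delta)+p/\delta\}$. Hence $G$ is a continuous concave distribution function with $G(0)=0$. Replacing $F$ by $G$ makes the genuine P-values stochastically smaller, which cannot lower EPGS. Therefore $\mathrm{EPGS}\le(kh/u)G(u/k)\to0$. This proves part 3 and completes the proof of the theorem. $\blacksquare$

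### S4. Nonsignificant studies, small null effects and monotone growth

**Nonsignificant studies.** Let $f$ be positive and nonincreasing, and put $s=\alpha/k$. Condition on all P-values exceeding $s$, and rescale each by $p\mapsto(p-s)/(1-s)$. The tests remain independent, the ranks are unchanged, and the false P-values are again uniform.

Let $\kappa=(1-F(s))/(1-s)$, so that $0<\kappa\le1$. Test $i$ is now genuine with probability

$$\frac{\kappa h_i}{\kappa h_i+1-h_i}\ge\kappa h_i.$$

On $(0,\tau]$ the new genuine density is at least $f(s+\tau)/\kappa$. The new value of $h\rho$ is therefore at least $hf(s+\tau)$, and Eq. 1 gives Eq. 3. Since Eq. S3 bounds $f$ itself, parts 1 and 2 hold among nonsignificant studies for normal and chi-squared statistics.

**Small null effects.** For the same statistics, suppose false signals draw their effects from a distribution on $[0,\mu_0]$, and genuine signals have $\mu>\mu_0$. Let $F_0$ be the distribution function of the false P-values, with density $f_0$. Applying $F_0$ to all P-values preserves the ranks and makes the false ones uniform. Part 3 therefore holds unchanged, and Eq. 1 holds with

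$$\rho=\inf\{F(p)/F_0(p):\,0<F_0(p)\le\tau\}.$$

For $x_p\ge0$ we have $f_0(p)\le e^{\mu_0x_p}$. Choose $\mu_1>\mu_0$ with $\Gamma(\mu\ge\mu_1)>0$, and $w<1$ with $b=w\mu_1-\mu_0>0$. Keeping only $\mu\ge\mu_1$ and $W\ge w$ gives $f(p)\ge c_1e^{bx_p}f_0(p)$ for some $c_1>0$. Integration gives $F(p)\ge c_1e^{bx_p}F_0(p)$. Since $F_0(p)\ge p$, the infimum involves only $p\le\tau$, and so $\rho\ge c_1e^{bx_\tau}$ for large $k$. Parts 1 and 2 follow as before.

**Monotone growth.** Here the standard posterior representation [3, 5] suffices. Let every $h_i$ equal a constant $h<1$, and let $f$ be nonincreasing. By Bayes' rule,

$$\mathrm{EPGS}=\frac1u\sum_{j=1}^uE\,r(p_{(j)}),\qquad r(p)=\frac{hf(p)}{1-h+hf(p)},$$

where $p_{(j)}$ is the $j$th smallest P-value. The function $r$ is nonincreasing, and an added test cannot raise $p_{(j)}$. Hence EPGS is nondecreasing in $k$. The same holds among nonsignificant studies, because $r$ is unchanged and the P-value distribution truncated to $(\alpha/k,1]$ decreases stochastically with $k$.
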